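# Just Outside the Contraction Region, Convergence of EM to the True Gaussian Mixture Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the EM algorithm for a mixture of $K$ Gaussians with known weights and identity covariances. Segol and Nadler proved that, under an explicit separation condition, population EM halves its error at every iteration if each mean starts within a fraction $\lambda<1/2$ of the distance to the nearest other component. They left open a description of all initializations that lead to the true means. We show that no efficient description exists unless $\mathrm P=\mathrm{PSPACE}$, and that the difficulty begins next to their guarantee. If their separation requirement is divided by five, deciding whether EM converges to the true means from such a start is PSPACE-hard, and a successful run may take $2^{\Omega(K)}$ iterations. The model is correctly specified. One mixture encodes all quantified Boolean formulas of a given size, and the initial guess selects the formula. The construction tolerates rounding and sampling errors. It uses very unequal weights; for equal weights we prove both lower bounds when the initial guess is unrestricted.

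## 1. INTRODUCTION

Consider a Gaussian mixture model (GMM) on $\mathbb R^d$ with density

$$f(x)=\sum_{i=1}^K \pi_i\,(2\pi)^{-d/2}e^{-\|x-\mu_i^*\|^2/2}, \tag{1}$$

where the weights $\pi_i$ are known. The EM algorithm [5] estimates the means by repeatedly updating an initial guess. Its *attraction region* is the set of guesses from which the population version converges to the true means. For the symmetric mixture of two equally weighted components, this region is a half-space [4, 17]. For general $K$, only subsets of it are known.

Let $R_i$ be the distance from $\mu_i^*$ to the nearest other mean, and let $R_{\min}=\min_iR_i$. Segol and Nadler [12] showed that the attraction region contains every guess with $\|\mu_i-\mu_i^*\|\le\lambda R_i$ for all $i$. Here $\lambda<1/2$ is arbitrary, provided that $R_{\min}$ exceeds an explicit threshold $R_{\rm SN}(\lambda,\pi)$, which diverges as $\lambda\to1/2$. They conjectured that the dependence on $\lambda$ can be removed. They also posed the problem of characterizing the attraction region precisely.

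We ask what EM does when this threshold is missed by a constant factor. We make two contributions, both for mixtures with $R_{\min}\ge\frac15R_{\rm SN}(\lambda,\pi)$ and guesses within $\lambda R_i$ of the truth.

First, membership in the attraction region is PSPACE-hard. For every $N$ we construct a single GMM with $O(N^3)$ components whose attraction region decides all quantified 3-CNF formulas on $N$ variables. Under standard complexity assumptions, there is therefore no efficient test for convergence, even one designed for the particular mixture. Nor can convergence or failure always be certified by a short proof.

Second, and unconditionally, EM can leave a component unfitted for $2^{K/36}$ iterations and then converge to the true means. With five times the separation, the error would halve at every iteration.

Exponential running times and PSPACE-hardness are known for Lloyd's $k$-means method [11, 15]. Those results concern adversarial data sets with many more points than centers, and the data have no true parameter. Our setting removes this freedom. The data follow the fitted model, there is exactly one estimate per cluster, and every cluster is initially closer to its own estimate than to any other. To compute, EM must first destroy this correct matching. To converge, it must later restore the matching completely.

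Our construction does so in three phases. In the first iteration, most of the light components lose their estimates to heavy neighbors. Two remaining estimates then exchange the abandoned components between them, and these exchanges evaluate the formula. Meanwhile, each displaced estimate remembers where it came from, because two estimates that fit one Gaussian preserve the direction of their difference and merge only at a polynomial rate. If the formula is true, the two computing estimates withdraw, and every displaced estimate returns to its own component.

### 1.1 Previous work

The local analysis of EM through its population version was developed in [2]. For $K$ components, [18] and [20] proved local convergence of gradient EM and of EM under a separation that grows polynomially in $\min(d,K)$. Kwon and Caramanis [9] obtained a logarithmic separation requirement for $\lambda\le1/16$, also with unknown weights and variances. The result of [12] covers every $\lambda<1/2$. The radius $R_i/2$ is regarded as optimal because two estimates can then start at the same point [18, 20].

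On the negative side, Jin et al. [8] showed that well-separated mixtures have bad local maxima, which trap randomly initialized EM. Chen et al. [3] showed that local optima are built from two patterns: several estimates fitting one component, and one estimate fitting several. Both patterns occur in our trajectories. Zhang et al. [19] recently proved that a randomly initialized gradient variant of EM can stall for a time exponential in $d$ at separation $d^{1/2-\epsilon}$. These works do not address the complexity of the attraction region. Maximum likelihood estimation on arbitrary data is NP-hard [14].

We borrow several ideas. Symmetric threshold networks can have exponentially long transients [7] and can simulate space-bounded computation [10]. We need a version whose weight matrix is a rescaled Gram matrix of nearly orthonormal vectors, and we prove it directly. Doubling a running time by resetting a smaller gadget is the device of [1, 15]. The slow convergence of EM when two components are fitted to one Gaussian was studied in [6].

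## 2. PROBLEM SETUP AND NOTATIONS

### 2.1 Notations

We write $\mathbb E$ for expectation under (1) and $\mathbb E_k$ for expectation under $\mathcal N(\mu_k^*,I_d)$. Let $R_{\max}$ be the largest distance between two true means, and let $\theta=\pi_{\max}/\pi_{\min}$. For $\mu=(\mu_1,\dots,\mu_K)$ define

$$E(\mu)=\max_i\|\mu_i-\mu_i^*\|,\qquad \mathcal U_\lambda=\{\mu:\|\mu_i-\mu_i^*\|\le\lambda R_i\ \text{ for all } i\}.$$

We say that $\mu$ *misses a component* if some true mean is at distance at least $R_{\min}/2$ from all of $\mu_1,\dots,\mu_K$. No relabeling repairs such a failure.

### 2.2 Population and sample EM

The population EM update is

$$\mathcal M_i(\mu)=\frac{\mathbb E[w_i(X,\mu)X]}{\mathbb E[w_i(X,\mu)]},\qquad w_i(x,\mu)=\frac{\pi_ie^{-\|x-\mu_i\|^2/2}}{\sum_j\pi_je^{-\|x-\mu_j\|^2/2}}. \tag{2}$$

Sample EM replaces both expectations by averages over the same $n$ independent samples in every iteration. The attraction region is $\mathcal A=\{\mu:\mathcal M^t(\mu)\to\mu^*\}$.

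A sequence $\mu^0,\mu^1,\dots$ is an *$\varepsilon$-trajectory* if $\|\mu_i^{t+1}-\mathcal M_i(\mu^t)\|\le\varepsilon$ for all $i$ and $t$. The population iterates are one example.

**Theorem 2.1** ([12, Theorem 3.1]). *Let $\lambda\in(0,\frac12)$ and $c_\lambda=\frac18\big(\frac{1-2\lambda}{1+2\lambda}\big)^2$. Suppose that*

$$R_{\min}\ge R_{\rm SN}(\lambda,\pi):=\sqrt{\frac4{c_\lambda}\log\frac{32(K-1)\sqrt{14(1+\theta)}}{3\pi_{\min}c_\lambda}}. \tag{3}$$

*Then $E(\mathcal M^t(\mu))\le2^{-t}E(\mu)$ for all $\mu\in\mathcal U_\lambda$ and all $t$.*

### 2.3 Quantified formulas

A clause is a disjunction of literals on distinct variables among $y_1,\dots,y_N$. For a set $S$ of clauses, let

$$\Psi_S=\neg\exists y_N\ \neg\exists y_{N-1}\cdots\neg\exists y_1\ \bigwedge_{C\in S}C .$$

For even $N$, the prefix is equivalent to $\forall y_N\exists y_{N-1}\cdots\forall y_2\exists y_1$. Deciding whether $\Psi_S$ is true is PSPACE-complete, even for clauses with at most three literals [13].

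## 3. LIMITS ON THE LOCAL CONVERGENCE OF EM

### 3.1 Population EM

Our main result embeds quantified formulas in $\mathcal U_\lambda$ so that exactly the true ones fall in the attraction region. Throughout, $m_0$ is a sufficiently large absolute constant.

**Theorem 3.1.** *Let $\mathcal C$ be a set of $M\ge0$ clauses in $N\ge1$ variables. Put $K=36N+8M+24$ and $T=2^{N+3}$. For an integer $m\ge\max(m_0,K^2)$, put $\lambda=\frac12-m2^{-m}$ and $\varepsilon=e^{-5m^2}$. There is a $K$-component GMM in dimension $d\le K^2$ with*

$$R_{\min}\ge\tfrac15R_{\rm SN}(\lambda,\pi),\qquad 2^m\le R_{\min}\le R_{\max}\le4R_{\min},\qquad e^{-m^2}\le\pi_{\min}\le e^{-0.98m^2}, \tag{4}$$

*and there are initial guesses $\mu^S\in\mathcal U_\lambda$, one for each $S\subseteq\mathcal C$, such that every $\varepsilon$-trajectory with $\mu^0=\mu^S$ satisfies the following.*

*(i) If $\Psi_S$ is false, then $\mu^t$ misses a component for all $t\ge1$.*

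*(ii) If $\Psi_S$ is true, then $\mu^t$ misses a component for $1\le t\le T-2$, and $E(\mu^t)\le2\varepsilon$ for all $t\ge T$.*

*Moreover, $\mu^S\in\mathcal A$ if and only if $\Psi_S$ is true. The mixture and each $\mu^S$ are rational and can be computed in time polynomial in $m$.*

The proof appears in Section 4, with technical details in Appendix A. The theorem covers iterates rounded to $O(m^2)$ bits, so it does not depend on exact arithmetic. Since $\mathcal M$ is continuous, its conclusions also hold for population EM started anywhere in a neighborhood of $\mu^S$.

**Corollary 3.2.** *Given a rational GMM, a rational $\lambda<\frac12$ with $R_{\min}\ge\frac15R_{\rm SN}(\lambda,\pi)$, and a rational $\mu\in\mathcal U_\lambda$, it is PSPACE-hard to decide whether $\mu\in\mathcal A$. Hardness holds even for a fixed sequence of mixtures, one for each $N$, with $O(N^3)$ components.*

*Proof.* Let $\mathcal C$ consist of all clauses with at most three literals, and take $m=\max(m_0,K^2)$. The mixture depends only on $N$, and $S\mapsto\mu^S$ is a polynomial-time reduction. ∎

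It follows that the attraction regions of these mixtures have no polynomial-size membership circuits unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Also, unless $\mathrm{PSPACE}=\mathrm{NP}$, neither convergence nor failure always has a polynomial-size, efficiently checkable certificate.

The next corollary needs no complexity assumption.

**Corollary 3.3.** *For every constant $C_0$, each of the following occurs for some GMM and some $\lambda<\frac12$ with*

$$R_{\min}\ge\max\Big(\tfrac15R_{\rm SN}(\lambda,\pi),\ C_0\sqrt{\log(K/\pi_{\min})}\Big).$$

*(a) From some guess in $\mathcal U_\lambda$, population EM misses a component at all times $1\le t\le2^{K/36}$ and then converges to $\mu^*$. Here $K$ can be arbitrarily large.*

*(b) Some guess in $\mathcal U_\lambda$ lies in $\mathcal A$, but leaves $\mathcal A$ when eight of its means are replaced by their true values.*

*Proof.* By (4), the separation condition holds for large $m$. For (a), take $\mathcal C=\emptyset$ and $N$ even, so that $\Psi_\emptyset$ is true. For (b), take $N=1$ and $\mathcal C=\{y_1,\neg y_1\}$. Then $\Psi_{\mathcal C}$ is true and $\Psi_\emptyset$ is false. By (12) below, deleting a clause sets four initial means to their true values and changes nothing else. ∎

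In particular, the conjecture in [12, Section 3.1] is false for EM. It asserts convergence whenever $\|\mu_i-\mu_i^*\|<R_i/2$ and $R_{\min}\ge C_0\sqrt{\log(K/\pi_{\min})}$, for a universal $C_0$.

The weights in Theorem 3.1 are very unequal, although they have polynomially many bits. The hardness of the attraction region as a whole does not depend on this.

**Theorem 3.4.** *Let $\mathcal C,M,N,T$ be as in Theorem 3.1, let $K=36N+8M+22$, and let $m\ge\max(m_0,K^2)$ be an integer. In time polynomial in $m$ one can compute a rational GMM with $K$ equal weights and $R_{\min}\ge2^{m/2}$, and a rational guess $\mu$, with the following properties. If $\Psi_{\mathcal C}$ is false, every population iterate misses a component. If it is true, the iterates with $t\le T-5$ miss a component, and $\mu\in\mathcal A$.*

The proof is in Appendix B.

We remark on the scope of these results. The guess in Theorem 3.4 is not in $\mathcal U_{1/2}$, and we do not know whether equal weights and such a warm start can be combined. In Theorem 3.1, $\lambda$ is close to $1/2$, as Theorem 2.1 forces at this separation. Thus the factor five limits improvements of (3) that hold for all $\lambda$; it says nothing about a fixed small $\lambda$. The dimension grows with $K$, and gradient EM is not covered.

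### 3.2 Sample EM

The same behavior occurs with a number of samples polynomial in $1/\pi_{\min}$. At least order $1/\pi_{\min}$ samples are needed merely to observe every component.

**Theorem 3.5.** *Draw $n\ge\pi_{\min}^{-25}$ independent samples from the GMM of Theorem 3.1. With probability at least $1-2^{-m}$, simultaneously for all $S\subseteq\mathcal C$, the sample EM iterates started at $\mu^S$ satisfy (i) and (ii).*

## 4. PROOF FOR THE POPULATION EM

Set

$$L=9N+2M+4,\qquad R=2^m,\qquad \eta=1/m,\qquad \rho=1/m^2,\qquad \varepsilon=e^{-5m^2}.$$

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $m\to\infty$. They are uniform over $L\le\sqrt m$, the formula and the iteration number. We often use that $L\eta=o(1)$, that $\rho^L=R^{-o(1)}$, and that $T\le2^L\le R^{1/4}$.

We first state three tools, which are proved in Appendix A. The first evaluates $\Psi_S$ by repeatedly taking signs of inner products.

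**Proposition 4.1.** *In time polynomial in $m$ one can compute rational vectors $x_1,\dots,x_L\in\mathbb R^{L(L+1)/2}$, rationals $\beta_1,\dots,\beta_L$, and distinct indices $h(C)\ge2$ for $C\in\mathcal C$, such that the following holds. With $e_1,\dots,e_L$ the first $L$ coordinate vectors,*

$$\langle x_h,e_k\rangle=\mathbf 1\{h=k\},\qquad \|x_h-e_h\|=o(1),\qquad \beta_h=O(L\rho^h). \tag{5}$$

*Put $s_h=1$ if $h=h(C)$ for some $C$, and $s_h=-1$ otherwise. Given $S\subseteq\mathcal C$, call the indices $h(C)$ with $C\notin S$ inactive, and all others active. There is a sequence $\sigma(0),\sigma(1),\dots$ with $\sigma_h(t)=0$ for inactive $h$, such that for active $h$ we have $\sigma_h(t)\in\{\pm1\}$, $\sigma_h(0)=s_h$, and*

$$\sigma_h(t+1)\Big(\beta_h+\Big\langle x_h,\sum_k\rho^k\sigma_k(t)x_k\Big\rangle\Big)\ge\rho^{2L}. \tag{6}$$

*Furthermore, $\sigma_1(t)=1$ if and only if $\Psi_S$ is true and $t\ge T-5$.*

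The second tool removes negligible terms from the EM update. We say that $\mu_j$ is *dominated* at component $k$ if, for some $i$,

$$\|\mu_k^*-\mu_j\|^2-\|\mu_k^*-\mu_i\|^2\ge\sqrt R\,(1+\|\mu_i-\mu_j\|). \tag{7}$$

For each $k$, let $J_k$ be a set containing the indices of all estimates that are not dominated at $k$. Put $w_i^k=w_i/\sum_{j\in J_k}w_j$ for $i\in J_k$, and $w_i^k=0$ otherwise. The *reduced update* is

$$\widetilde{\mathcal M}_i(\mu)=\frac{\sum_k\pi_k\mathbb E_k[w_i^kX]}{\sum_k\pi_k\mathbb E_k[w_i^k]}. \tag{8}$$

**Lemma 4.2.** *Suppose that $K,d\le m$, that $\pi_{\min}\ge e^{-m^2}$, and that all true and estimated means have norm at most $mR$. If the denominator in (8) is at least $e^{-5m^2}$, then $\|\mathcal M_i(\mu)-\widetilde{\mathcal M}_i(\mu)\|\le\varepsilon$ and $\mathbb E[w_i]\ge\frac12e^{-5m^2}$.*

The three size assumptions hold in every configuration below. Each step of an $\varepsilon$-trajectory will therefore be within $2\varepsilon$ of the reduced update.

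We measure positions in units of $R$. A component with mean $Ra$ is called the *site* $a$, and its weight and estimate are written $\pi_a$ and $\mu_a$. An estimate is *at* $v$ if it lies within $3m$ of $Rv$. If $\mu_i$ is at $v$ and $\mu_j$ is at $v'$, then

$$\|a-v'\|^2-\|a-v\|^2\ge R^{-1/4}\quad\Longrightarrow\quad\mu_j\text{ is dominated at }a. \tag{9}$$

Indeed, the left side of (7) is then at least $R^{7/4}-O(m^2R)$, and the right side is $O(mR^{3/2})$.

A site *goes to* an estimate if all other estimates are dominated there. If an estimate receives at least one whole site and shares none, its reduced update is the weighted average of the means it receives. Its denominator is then at least $\pi_{\min}$.

The third tool describes two estimates that share one Gaussian. For sites $a,p$ with $1\le\|a-p\|\le m$, put

$$u=\frac{a-p}{\|a-p\|},\qquad \kappa=\frac{\pi_a}{\pi_p},\qquad \xi=\mu_a-Rp,\qquad \zeta=\mu_p-Rp,\qquad \delta=\xi-\zeta .$$

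The pair $(a,p)$ is *parked* if one of the following holds:

- (U) $\kappa\le e^{-m^2/2}$, $\|\delta\|\le2m$ and $\|\zeta\|\le1/R$;
- (E) $\kappa=1$, $\|\delta\|\le1$ and $\|\xi+\zeta\|\le1/R$.

In either case both estimates are at $p$. Case (E) is used only for Theorem 3.4.

A step is *idle* for the pair if $J_p=\{a,p\}$ and no other set $J_k$ contains $a$ or $p$. It is *releasing* if the same holds, except that $J_a=\{a\}$.

**Lemma 4.3.** *Consider a parked pair on an $\varepsilon$-trajectory, under the size assumptions of Lemma 4.2. In an idle or releasing step, both of its denominators in (8) are at least $e^{-5m^2}$. Moreover:*

*(a) After an idle step, the pair is still parked.*

*(b) Suppose that $\langle\delta,u\rangle\ge\frac12$ and that the part of $\delta$ orthogonal to $u$ has norm at most $4\varepsilon$. After any number $t\le R^{1/4}$ of consecutive idle steps, $\mu_p$ is dominated at $a$.*

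*(c) After a releasing step, $\mu_p$ is at $p$ and $\mu_a$ is at $p+\alpha(a-p)$ for some $\alpha\in[\frac13,1]$. In case (E) one may take $\alpha=\frac23$.*

We now combine these tools.

**Proof of Theorem 3.1.**

*The mixture.* Add three coordinates $e_B,e_D,e_G$ to the space of Proposition 4.1. Define

$$z_0=0.99e_B+0.01e_G+\sum_h\beta_he_h,\qquad \bar z=\frac{z_0}{1+\rho},$$

$$\begin{aligned}
G&=e_G-\eta e_1, & P&=2G-\bar z,\\
B&=(z_0-0.01G)/0.99,\quad & D&=e_D+0.01e_B+\eta\Big(e_G+\sum_hs_he_h\Big),\\
p_h&=x_h+1.41e_h .
\end{aligned} \tag{10}$$

The sites are the members of the pairs $(x_h,p_h)$, $(G,P)$, $(B,D)$ and of their negatives. There are $4L+8=K$ of them. The construction is symmetric under $x\mapsto-x$, and each statement about a site applies also to its negative.

Before normalization, the weights of $x_h$, $G$ and $B$ are $\omega_{x_h}=\rho^h$, $\omega_G=0.01$ and $\omega_B=0.99$. For a pair $(a,p)$, put $r=\|a-p\|$ and $Q=\Pr(\mathcal N(0,1)>rm)$. Choose an integer weight $\omega_p=\omega_{-p}$ with

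$$\omega_pQ\in[R,2R]\quad\text{if }p\ne\pm D,\qquad \omega_DQ\in[1,2]. \tag{11}$$

By Mills' ratio, $1/Q=(1+o(1))\sqrt{2\pi}\,rm\,e^{r^2m^2/2}$. Such integers can therefore be found in polynomial time.

Up to errors of norm $o(1)$, the sites $x_h,p_h,G,P,B,D$ are respectively

$$e_h,\quad 2.41e_h,\quad e_G,\quad 1.99e_G-0.99e_B,\quad e_B,\quad e_D+0.01e_B .$$

Hence, up to $o(1)$, $r^2$ equals $1.9881$, $1.9602$ and $1.9801$ for the three kinds of pair. Sites in different pairs have squared distance at least $2-o(1)$. The nearest neighbor of every site is thus its partner, and

$$R_{\min}^2=(1.9602+o(1))R^2,\qquad R_{\max}=(4.82+o(1))R .$$

By (11), $0.98m^2\le\log\omega_p\le0.995m^2$, which gives the bounds on $\pi_{\min}$ in (4). Finally, $c_\lambda\ge m^2/(8R^2)$ and $\theta\le1/\pi_{\min}\le e^{m^2}$, so

$$R_{\rm SN}(\lambda,\pi)^2\le\frac{32R^2}{m^2}\Big(\frac32m^2+O(m)\Big)=(48+o(1))R^2<25R_{\min}^2 .$$

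This proves (4).

*The initial guess.* Call the pairs $\pm(x_h,p_h)$ inactive if $h$ is inactive, and call all other pairs active. For each pair $(a,p)$, set

$$(\mu_a^S,\mu_p^S)=\begin{cases}(Ra,\ Rp)&\text{if the pair is inactive},\\ \big(Ra+\lambda R(p-a),\ Rp+\lambda R(p-a)\big)&\text{if it is active.}\end{cases} \tag{12}$$

Then $\mu^S\in\mathcal U_\lambda$.

*Step 1: the first iteration parks the pairs.* In units of $R$, each site is within $0.705$ of its own estimate. Every estimate from another pair is at distance at least $\sqrt2-0.705-o(1)>0.709$. Thus inactive sites go to their own estimates. For an active pair we may take $J_a=\{a\}$ and $J_p=\{a,p\}$.

For $X\sim\mathcal N(Rp,I_d)$, let $\nu=\langle X-Rp,u\rangle$. Since $(1-2\lambda)R=2m$, the reduced weight of $\mu_a$ is

$$w=\frac1{1+\kappa^{-1}e^{-Rr(\nu-rm)}}.$$

Outside the window $|\nu-rm|<R^{-1/2}$, it differs from $\mathbf 1\{\nu>rm\}$ by at most $e^{m^2-\sqrt R}$. By Mills' ratio, the window has probability $O(mR^{-1/2}Q)$. Therefore

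$$q:=\mathbb E_p[w]=(1+o(1))Q,\qquad q':=\mathbb E_p[w\nu]=(1+o(1))\,rmQ .$$

The reduced update gives the offsets

$$\xi=\frac{\omega_aRr+\omega_pq'}{\omega_a+\omega_pq}\,u,\qquad \zeta=-\frac{q'}{1-q}\,u .$$

In all cases $\|\zeta\|=o(1/R)$. If $p\ne\pm D$, then (11) gives $\xi=(1+o(1))rm\,u$. These pairs are parked at time 1 and satisfy the hypothesis of Lemma 4.3(b). For the pair $(B,D)$, the estimate $\mu_D^1$ is at $D$, and $\mu_B^1$ is at

$$z^\circ=B+\alpha(D-B),\qquad \alpha=\frac{\omega_Dq}{0.99+\omega_Dq}\in[0.5,0.7].$$

Call a configuration *working with anchor $z$* if:

- $\mu_{\pm B}$ are at $\pm z$;
- $\mu_{\pm D}$ and the estimates of inactive pairs are at their own sites;
- all other pairs are parked.

We have shown that $\mu^1$ is working with anchor $z^\circ$. The later anchors have the form

$$z(\sigma)=\frac1W\Big(z_0+\sum_h\rho^h\sigma_hx_h\Big),\qquad W=1+\sum_{h\text{ active}}\rho^h . \tag{13}$$

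This is the weighted average of $B$, $G$ and the sites $\sigma_hx_h$ with $h$ active.

*Step 2: assignments in a working configuration.* Let the anchor be $z^\circ$ or $z(\sigma)$. The site $B$ goes to $\mu_B$, whose squared distance is at most $0.98$, against at least $1.98$ for all other estimates. The site $D$ and the inactive sites go to their own estimates. For each parked pair we may take $J_p=\{a,p\}$. In these last cases all competing estimates are at distance at least $0.4$.

For the remaining sites, the squared distances are as follows, up to $o(1)$.

| site | to $\pm z^\circ$ | to $z(\sigma)$ | to $-z(\sigma)$ | to its parked pair | to any other estimate |
|---|---|---|---|---|---|
| active $x_h$ | between $1.5$ and $1.6$ | $1.9802$ | $1.9802$ | $1.9881$ | $\ge2$ |
| $G$ | between $1.5$ and $1.6$ | $1.9602$ | $2.0002$ | $1.9602$ | $\ge2$ |

The choice between $\mu_B$ and $\mu_{-B}$ is determined by $\|a+z\|^2-\|a-z\|^2=4\langle a,z\rangle$.

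Consider first the anchor $z^\circ$. By (5) and (10),

$$\langle x_h,D\rangle=\eta s_h,\qquad |\langle x_h,B\rangle|\le0.02\eta,\qquad \langle G,D\rangle=\eta+\eta^2,\qquad \langle G,B\rangle=O(\eta^2).$$

Thus $\langle s_hx_h,z^\circ\rangle\ge\eta/3$ and $\langle G,z^\circ\rangle\ge\eta/3$. By (9), $\mu_B$ receives exactly $B$, $G$ and the active sites $s_hx_h$. The step is idle for every parked pair. By Lemma 4.3(a), $\mu^2$ is working with anchor $z(\sigma(0))$.

*Step 3: EM evaluates the formula.* Suppose that the anchor is $z(\sigma(t))$. Since $\langle x_h,z_0\rangle=\beta_h$, inequality (6) gives

$$\big\langle\sigma_h(t+1)x_h,\ z(\sigma(t))\big\rangle\ge\rho^{2L}/W=R^{-o(1)}$$

for active $h$. So $\sigma_h(t+1)x_h$ goes to $\mu_B$, and its negative goes to $\mu_{-B}$.

It remains to resolve the near tie at $G$. We have $\|G-P\|=\|G-\bar z\|$, and

$$z(\sigma)=\bar z+\rho\sigma_1x_1+O(\rho^2),\qquad \langle G-\bar z,x_1\rangle=-\eta-\frac{\beta_1}{1+\rho}=-(1+o(1))\eta .$$

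Consequently,

$$\|G-z(\sigma)\|^2-\|G-P\|^2=(2+o(1))\,\eta\rho\,\sigma_1 . \tag{14}$$

If $\sigma_1(t)=-1$, then $G$ goes to $\mu_B$ and the step is idle for every parked pair. The next configuration is then working with anchor $z(\sigma(t+1))$. Errors in the anchor do not accumulate, because each update recomputes it from the true means.

If $\Psi_S$ is false, then $\sigma_1(t)=-1$ for all $t$, so every $\mu^t$ with $t\ge1$ is working. By the table, every working configuration above misses the component $x_1$. This proves (i).

*Step 4: the return to the truth.* Suppose that $\Psi_S$ is true. Then $\mu^1,\dots,\mu^{T-3}$ are working, and $\mu^{T-3}$ has anchor $z(\sigma(T-5))$ with $\sigma_1(T-5)=1$. Since $T\le R^{1/4}$, Lemma 4.3(b) applies to all parked pairs. Three more iterations finish the run.

At time $T-3$, (14) shows that $\mu_B$ is dominated at $G$. So is $\mu_P$, by Lemma 4.3(b). The step is therefore releasing for $(G,P)$, and it is idle for the active pairs $(x_h,p_h)$. Afterwards, $\mu_G$ is at $P+\alpha(G-P)$ with $\alpha\in[\frac13,1]$. Having lost $G$, the estimate $\mu_B$ is at $B+O(\rho)$.

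At time $T-2$, the site $G$ is within $0.94$ of its own estimate and at distance at least $1.4$ from all others. Hence it goes to its own estimate, as do $P$, $B$, $D$ and the inactive sites. Now let $x_h$ be active. Every estimate outside its pair is at a point of norm at least $1-o(1)$ whose inner product with $x_h$ is at most $o(1)$. Its squared distance from $x_h$ is thus at least $2-o(1)>1.9881$, and it is dominated. By Lemma 4.3(b), so is $\mu_{p_h}$. The step is therefore releasing for all the remaining parked pairs. Note that $\mu^{T-2}$ still misses $x_1$.

At time $T-1$, every estimate is at its own site, except for those just released. By Lemma 4.3(c), each released $\mu_{x_h}$ is at a point of the segment $[x_h,p_h]$ within $0.94$ of $x_h$ and at least $0.47$ from $p_h$. Every site now goes to its own estimate, and the reduced update equals $\mu^*$.

Hence $E(\mu^T)\le2\varepsilon$, and the same argument preserves this bound at all later times. This proves (ii). For the exact iterates, $\mu^T\in\mathcal U_{1/4}$ and $R_{\rm SN}(\frac14,\pi)=O(m)<R_{\min}$. Theorem 2.1 then gives $\mu^S\in\mathcal A$. ∎

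## 5. PROOF FOR THE SAMPLE EM

It suffices to show that the sample iterates form an $\varepsilon$-trajectory. We use a covering argument, as in [12, 20].

**Proof of Theorem 3.5.** Let $\mathcal B=\{\mu:\max_i\|\mu_i\|\le mR\}$ and $Y_i(X,\mu)=w_i(X,\mu)(1,X)\in\mathbb R^{d+1}$. We claim that, with probability at least $1-2^{-m}$,

$$\max_i\sup_{\mu\in\mathcal B}\Big\|\frac1n\sum_{\ell=1}^nY_i(X_\ell,\mu)-\mathbb EY_i(X,\mu)\Big\|\le e^{-11m^2}. \tag{15}$$

In the norm $\max_i\|\mu_i\|$, the set $\mathcal B$ has an $e^{-13m^2}$-net of size $\exp(O(m^4))$. Every coordinate of $Y_i$ has sub-Gaussian norm $O(R)$. By Hoeffding's inequality [16], its sample average deviates by more than $e^{-12m^2}$ with probability at most $2\exp(-cne^{-24m^2}/R^2)$, for an absolute constant $c>0$. By (4), $n\ge e^{24.5m^2}$. A union bound thus excludes all such deviations on the net, except with probability $o(2^{-m})$.

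Differentiating (2) shows that $Y_i(X,\cdot)$ is Lipschitz on $\mathcal B$ with constant $2(\|X\|+mR)(1+\|X\|)$. This constant has mean $O(mR^2)$. By Markov's inequality, its sample average is at most $e^{m^2}$, except with probability $o(2^{-m})$. The left side of (15) is then at most $(\sqrt{d+1}+2)e^{-12m^2}$, which proves the claim.

Section 4 shows that every point $\mu$ of an $\varepsilon$-trajectory from $\mu^S$ satisfies $\mu,\mathcal M(\mu)\in\mathcal B$ and $\mathbb E[w_i]\ge\frac12e^{-5m^2}$. At such a point, (15) implies that the sample and population updates of each mean differ by at most

$$4e^{5m^2}(1+mR)\,e^{-11m^2}\le\varepsilon .$$

By induction on $t$, the sample iterates form an $\varepsilon$-trajectory for every $S$. ∎

## APPENDIX A. PROOFS FOR SECTION 4

### A.1 Proof of Proposition 4.1

We first evaluate the formula with a circuit, and then express the circuit through inner products.

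**The circuit.** Each node $h$ has a *condition* $\Gamma_h$, which is a conjunction of literals of earlier nodes. The empty condition is true. All nodes are updated simultaneously, and they are of three kinds.

- A *gate* is on at time $t+1$ if and only if its condition holds at time $t$.
- A *latch* also has a *source*, which is a later gate. It is on at time $t+1$ if and only if, at time $t$, its condition holds and either the latch or its source is on.
- An *input* $\mathsf{in}_C$ has the empty condition. It is always on if $C\in S$, and is *absent* otherwise. A literal of an absent input is false.

At time 0 all gates and latches are off. Node 1 is a latch with the empty condition and source $\mathsf{val}_N$. It is followed by levels $N,N-1,\dots,1$, then by the inputs, and then by level 0. Level $i\ge1$ consists of the following nine nodes, in order.

| node | kind | condition | source |
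|---|---|---|---|
| $\mathsf{first}_i$ | latch | empty | $\mathsf{done}_{i-1}$ |
| $y_i$ | gate | $\mathsf{first}_i$ | |
| $\mathsf{reset}_i$ | gate | $\mathsf{first}_i\wedge\neg y_i$ | |
| $\mathsf{second}_i$ | latch | $y_i\wedge\neg\mathsf{reset}_i$ | $\mathsf{done}_{i-1}$ |
| $\mathsf{found}_i$ | latch | empty | $\mathsf{val}_{i-1}$ |
| $\mathsf{second}'_i$ | gate | $\mathsf{second}_i\wedge y_i\wedge\neg\mathsf{reset}_i$ | |
| $\mathsf{found}'_i$ | gate | $\mathsf{found}_i$ | |
| $\mathsf{done}_i$ | gate | $\mathsf{second}'_i$ | |
| $\mathsf{val}_i$ | gate | $\mathsf{second}'_i\wedge\neg\mathsf{found}'_i$ | |

Level 0 consists of the following gates, in order:

- $\mathsf{bad}_C$ for each $C\in\mathcal C$, whose condition consists of $\mathsf{in}_C$ and the negations of all literals of $C$;
- $\mathsf{start}$, with the empty condition;
- $\mathsf{done}_0$, with condition $\mathsf{start}$;
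- $\mathsf{val}_0$, with condition $\mathsf{start}\wedge\bigwedge_C\neg\mathsf{bad}_C$.

Finally, we append $\bigwedge_{j>i}\neg\mathsf{reset}_j$ to every condition in level $i$, for $0\le i\le N$. There are $L=9N+2M+4$ nodes. Let $h(C)$ be the index of $\mathsf{in}_C$.

Define $\Phi_0=\bigwedge_{C\in S}C$ and $\Phi_i=\neg\exists y_i\,\Phi_{i-1}$, so that $\Phi_N=\Psi_S$. Put $\tau_i=2^{i+3}-6$.

**Lemma A.1.** *Suppose that all nodes of levels $0,\dots,i$ are off at time $t_0$. Suppose also that, for all $j>i$, the node $\mathsf{reset}_j$ is off and $y_j$ is constant at the times $t_0\le t<t_1$. Then for $t_0\le t\le t_1$, the node $\mathsf{done}_i$ is on if and only if $t\ge t_0+\tau_i$. The node $\mathsf{val}_i$ is on if and only if, in addition, $\Phi_i(y_{i+1},\dots,y_N)$ is true.*

*Proof.* Take $t_0=0$, and consider only times up to $t_1$. For $i=0$, the node $\mathsf{start}$ is on from time 1. From that time, $\mathsf{bad}_C$ is on exactly when $C\in S$ and $C$ is violated. The claim follows with $\tau_0=2$.

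For $i\ge1$, put $\tau=\tau_{i-1}$. The nodes $\mathsf{first}_i$, $y_i$ and $\mathsf{reset}_i$ stay off until after $\mathsf{done}_{i-1}$ turns on. By induction, it turns on at time $\tau$. Then $\mathsf{first}_i$ turns on at time $\tau+1$, and $y_i$ and $\mathsf{reset}_i$ turn on at time $\tau+2$. At the times $\tau,\tau+1,\tau+2$, the node $\mathsf{val}_{i-1}$ gives the value of $\Phi_{i-1}$ with $y_i$ false.

At time $\tau+3$ all lower levels are off. From then on, $y_i$ is on and $\mathsf{reset}_i$ is off, and this is the first time that the condition of $\mathsf{second}_i$ holds. By induction, $\mathsf{done}_{i-1}$ turns on again at time $2\tau+3$. From that time, $\mathsf{val}_{i-1}$ gives the value of $\Phi_{i-1}$ with $y_i$ true.

Hence $\mathsf{second}_i$ turns on at time $2\tau+4$, and from then on $\mathsf{found}_i$ gives the value of $\exists y_i\,\Phi_{i-1}$. The primed nodes copy these values at time $2\tau+5$. The two outputs follow at time $2\tau+6=\tau_i$, and are off before that. ∎

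Taking $i=N$, we see that node 1 is on at time $t$ if and only if $\Psi_S$ is true and $t\ge\tau_N+1=T-5$.

We need one more property. Whenever a latch $h$ occurs in $\Gamma_k$, it occurs unnegated, $k$ is a gate, and $\Gamma_k$ contains all of $\Gamma_h$. If such a $k$ is on at time $t+1$, then at time $t$ the latch $h$ was on and $\Gamma_h$ held. So $h$ is on at time $t+1$. Therefore, at all times,

$$\text{if a latch is off, then every node whose condition contains it is off.} \tag{16}$$

**The vectors.** Let $\sigma_h(t)$ be $1$, $-1$ or $0$ according as node $h$ is on, off or absent. View $\Gamma_h$ as a set of pairs $(j,\varsigma)$ with $\varsigma=\pm1$, where the literal is true exactly when $\varsigma\sigma_j=1$. Write $\operatorname{src}(j)$ for the source of a latch $j$. For $j<h$, put

$$A_{hj}=\begin{cases}10\varsigma&\text{if }(j,\varsigma)\in\Gamma_h,\\ 1&\text{if }j\text{ is a latch with }\operatorname{src}(j)=h,\\ 0&\text{otherwise.}\end{cases}$$

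The cases are disjoint, because no latch occurs in the condition of its source. Take coordinate vectors $e_h$ for $h\le L$ and $e_{jh}$ for $j<h\le L$, and set

$$x_h=e_h+\eta\sum_{k>h}e_{hk}+\eta^{-1}\sum_{j<h}A_{hj}\rho^{h-j}e_{jh}.$$

Then $\|x_h-e_h\|^2=O(L\eta^2)$, and $\langle x_h,x_j\rangle=A_{hj}\rho^{h-j}$ for $j<h$.

Let $\gamma_h=1$ for gates and inputs, and $\gamma_h=-\rho^{2(\operatorname{src}(h)-h)}$ for latches. Define the affine function

$$\begin{aligned}F_h(\sigma)={}&\|x_h\|^2(\sigma_h+1)+10\sum_{(j,\varsigma)\in\Gamma_h}(\varsigma\sigma_j-1)+\sum_{j:\operatorname{src}(j)=h}(\sigma_j+1)\\&+\sum_{k>h}A_{kh}\rho^{2(k-h)}(\sigma_k+1)+\gamma_h .\end{aligned}$$

Put $\beta_h=\rho^hF_h(0)=O(L\rho^h)$, so that (5) holds. Comparing coefficients gives

$$\rho^hF_h(\sigma)=\beta_h+\Big\langle x_h,\sum_k\rho^k\sigma_kx_k\Big\rangle .$$

Each node is the source of at most two latches, so the third term of $F_h$ lies in $[0,4]$. The fourth term is $o(1)$. For active $h$ and $\sigma=\sigma(t)$, there are four cases.

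1. If $\Gamma_h$ is false, the second term is at most $-10$, and $F_h\le2-10+4+1+o(1)<-1$.
2. If $\Gamma_h$ is true and $h$ is a gate or an input, then $F_h\ge1-o(1)$.
3. If $\Gamma_h$ is true and $h$ is a latch that is on, then $F_h\ge2-o(1)$.
4. If $\Gamma_h$ is true and $h$ is a latch that is off, the first three terms vanish. By (16), only $k=\operatorname{src}(h)$ can contribute to the fourth. Hence $F_h=\rho^{2(\operatorname{src}(h)-h)}\sigma_{\operatorname{src}(h)}$.

In every case, $F_h$ has the sign $\sigma_h(t+1)$ and $\rho^h|F_h|\ge\rho^{2L}$. This is (6). ∎

### A.2 Proof of Lemma 4.2

Suppose that (7) holds, and call its left side $\Delta$. For $X=\mu_k^*+Z$ with $Z$ standard Gaussian,

$$w_j\le w_j/w_i\le\theta\exp\big(-\Delta/2+\langle Z,\mu_j-\mu_i\rangle\big).$$

Except with probability $e^{-R/8}$, the inner product is at most $\frac12\sqrt R\,\|\mu_j-\mu_i\|$, and then $w_j\le\theta e^{-\sqrt R/2}$. Hence $V=\sum_{j\notin J_k}w_j$ satisfies $\mathbb E_k[V]\le e^{-\sqrt R/3}$.

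For every $i$ we have $|w_i-w_i^k|\le V\le1$. By the Cauchy–Schwarz inequality, $\mathbb E_k[V\|X\|]\le2mR\,e^{-\sqrt R/6}$. Thus the numerators of (2) and (8) differ by at most $e^{-\sqrt R/7}$, and so do the denominators. The numerators have norm at most $2mR$, and the denominator in (8) is at least $e^{-5m^2}$. Since $\sqrt R=2^{m/2}$, both claims follow for large $m$. ∎

### A.3 Proof of Lemma 4.3

For $X=Rp+Z$, the reduced weight of $\mu_a$ is

$$w=\frac1{1+e^{-\langle\delta,Z\rangle-b}},\qquad b=\log\kappa-\tfrac12\langle\delta,\xi+\zeta\rangle .$$

Put $q=\mathbb E_p[w]$ and $\chi=\mathbb E_p[w(1-w)]$. Gaussian integration by parts gives $\mathbb E_p[wZ]=\chi\delta$.

For a parked pair, $|b|\le3m^2+1$, and $|\langle\delta,Z\rangle|\le2m$ with probability at least $\frac12$. Hence

$$\min(q,1-q)\ge\chi\ge\tfrac18e^{-3m^2-2m-1}\ge e^{-4m^2}.$$

Both denominators are therefore at least $\pi_p\chi\ge e^{-5m^2}$. We also have

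$$q\le e^{b+\|\delta\|^2/2}=\kappa e^{-\langle\delta,\zeta\rangle}\le2\kappa\quad\text{in case (U)},\qquad \big|q-\tfrac12\big|\le\frac{|b|}4\le\frac1{8R}\quad\text{in case (E)}. \tag{17}$$

*Part (a).* In an idle step, the reduced update is

$$\xi^+=\frac\chi q\,\delta,\qquad \zeta^+=-\frac\chi{1-q}\,\delta,\qquad \delta^+=\psi\delta,\qquad\text{where}\quad \psi=\frac\chi{q(1-q)}=\frac\chi{\chi+\operatorname{Var}w}.$$

The Cauchy–Schwarz inequality gives $\operatorname{Var}w\ge\chi^2\|\delta\|^2$. The Gaussian Poincaré inequality, $\operatorname{Var}w\le\mathbb E_p\|\nabla w\|^2$, gives $\operatorname{Var}w\le\chi\|\delta\|^2/4$. Therefore

$$\frac1{1+\|\delta\|^2/4}\le\psi\le\frac1{1+\chi\|\delta\|^2}. \tag{18}$$

The actual new offsets are within $2\varepsilon$ of $\xi^+$ and $\zeta^+$.

Let $\Lambda\in\{2m,1\}$ be the bound on $\|\delta\|$ in the definition of a parked pair. If $\|\delta\|\le\Lambda/2$, the new difference has norm at most $\Lambda/2+4\varepsilon\le\Lambda$. Otherwise, by (18), its norm is at most

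$$\frac\Lambda{1+\chi/4}+4\varepsilon\le\Lambda-\frac\chi5+4\varepsilon\le\Lambda .$$

In case (U), (17) gives $\|\zeta^+\|\le8m\kappa=o(1/R)$. In case (E), $\xi^++\zeta^+=\psi(1-2q)\delta$ has norm at most $1/(4R)$. Both bounds leave room for the errors, so the pair remains parked.

*Part (b).* After $t$ idle steps, write $\delta_t=g_tu+\delta_t^\perp$ with $\delta_t^\perp\perp u$. Since $0<\psi\le1$, we have $\|\delta_t^\perp\|\le4(t+1)\varepsilon$. We show by induction that $g_t\ge1/(2+mt)$ for $t\le R^{1/4}$. This holds for $t=0$.

If it holds at $t$, then $\|\delta_t\|\le1.1g_t$. Together with $\|\delta_t\|\le2m$, this gives $\|\delta_t\|^2/4\le0.55\,mg_t$. By (18),

$$g_{t+1}\ge\frac{g_t}{1+0.55\,mg_t}-4\varepsilon\ge\frac1{2+mt+0.55m}-4\varepsilon\ge\frac1{2+m(t+1)},$$

which completes the induction. Finally,

$$\|Ra-\mu_p\|^2-\|Ra-\mu_a\|^2=2R\|a-p\|g_t-\langle\delta_t,\xi+\zeta\rangle\ge\frac{2R}{2+mR^{1/4}}-5m^2 .$$

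The right side exceeds $\sqrt R(1+2m)$, so (7) holds.

*Part (c).* In a releasing step, $\zeta^+$ is as above, so $\|\zeta^+\|\le\|\delta\|\le2m$. The other offset is

$$\xi^+=\frac\kappa{\kappa+q}\,R(a-p)+\frac\chi{\kappa+q}\,\delta .$$

The last term has norm at most $\|\delta\|$. In case (U), (17) gives $\kappa/(\kappa+q)\in[\frac13,1]$. In case (E), this coefficient is within $1/(8R)$ of $\frac23$, and replacing it by $\frac23$ moves the point by at most $m/8$. In both cases the total error is at most $3m$. ∎

## APPENDIX B. PROOF FOR EQUAL WEIGHTS

The factors $\rho^h$ now scale the positions of the sites instead of their weights.

**Proof of Theorem 3.4.** Apply Proposition 4.1 with $S=\mathcal C$, so that all indices are active. Add two coordinates $e_B,e_G$, put $W=L+2$, and redefine

$$z_0=e_B+\frac1W\sum_h\beta_he_h,\qquad G=W\big(\tfrac12e_B+3e_G\big)-\eta e_1,\qquad B=Wz_0-G,\qquad P=2G-z_0,$$

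$$a_h=\rho^hx_h,\qquad p_h=2e_h,\qquad z(\sigma)=z_0+\frac1W\sum_h\sigma_ha_h .$$

The sites are $a_h,p_h,G,P,B$ and their mirror images under the isometry that fixes $e_G$ and negates all other coordinates. There are $4L+6=K$ sites, and we give them equal weights. Then $R_{\min}\ge\rho^LR\ge2^{m/2}$. The point $z(\sigma)$ is the average of the $W$ sites $B,G,\sigma_1a_1,\dots,\sigma_La_L$, and its mirror image is $-z(\sigma)$.

Start with $\mu_B=Rz(\sigma(0))$. Park each of the pairs $(a_h,p_h)$ and $(G,P)$ in case (E), with $\xi=-\zeta$ a positive rational multiple of $a-p$ whose norm is in $[\frac14,\frac12]$. Initialize the mirror images symmetrically. The hypothesis of Lemma 4.3(b) then holds.

*Evaluation.* Suppose that $\mu_B$ is at $z=z(\sigma(t))$, its mirror image is at $-z$, and all pairs are parked. The sites $\pm a_h$ are at distance $1+o(1)$ from $\pm z$, and at least $2-o(1)$ from all other estimates. By (6),

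$$\langle\sigma_h(t+1)a_h,z\rangle\ge\rho^{3L}/W=R^{-o(1)},$$

so $\sigma_h(t+1)a_h$ goes to $\mu_B$. Each of the sites $p_h$ and $P$ is shared only by its parked pair.

For $Y\in\{B,G\}$, up to $o(1)$,

$$\|Y-v\|^2-\|Y\|^2=\begin{cases}1-W,&v=z,\\ 1+W,&v=-z,\\ 4,&v=\pm p_h.\end{cases}$$

Both $P$ and its mirror image are at distance at least $9W$ from $B$, whereas $\|B\|\le3.1W$. Hence $B$ goes to $\mu_B$. At the site $G$, the pair parked at the mirror image of $P$ is dominated by the pair at $P$. Since $\langle G,x_h\rangle=-\eta\mathbf 1\{h=1\}$ and $\langle z_0,x_h\rangle=\beta_h/W$,

$$\|G-z\|^2-\|G-P\|^2=\|G-z\|^2-\|G-z_0\|^2=(2+o(1))\frac{\eta\rho}W\,\sigma_1(t).$$

While $\sigma_1(t)=-1$, the site $G$ goes to $\mu_B$, the step is idle for all pairs, and $\mu_B$ moves to $z(\sigma(t+1))$. All these configurations miss the component $a_1$. This settles the case of a false formula, and the times $t\le T-5$ for a true one.

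*Return.* If the formula is true, the step at time $T-5$ is releasing for $(G,P)$ and idle for the pairs $(a_h,p_h)$. Afterwards, $\mu_G$ is at $(2G+P)/3$. The estimate $\mu_B$ is at $(B+o(1))/(W-1)$, a point whose norm lies in $(3,4)$.

At the next step, $G$ is within $1.1W$ of $\mu_G$, and $B$ is within $\|B\|-3$ of $\mu_B$. The mirror images of these two estimates are farther away, because their $e_B$-coordinates have the opposite sign. Every other estimate is at distance at least $3W-4$ from $G$, and at least $\|B\|-2$ from $B$, respectively. Thus $G$ and $B$ go to their own estimates, and so does $P$.

At $a_h$, every estimate except those at the points $\pm p_k$ is now dominated. Among these points, $\langle a_h,p_h\rangle=2\rho^h$, and all other inner products with $a_h$ are nonpositive. By (9) and Lemma 4.3(b), the step is releasing for every pair $(a_h,p_h)$.

After this step, $\mu_{\pm a_h}$ is at $\pm v_h$, where $v_h=\frac23(e_h+a_h)$, and all other estimates are at their own sites. Direct expansion gives

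$$\|a_h-v_h\|^2-\|a_h\|^2\le\tfrac49(1-\rho^h).$$

The same expression is at least $\frac49-o(\rho^h)$ when $v_h$ is replaced by any other point $\pm v_k$. By (9), every site goes to its own estimate, so the next iterate is within $\varepsilon$ of $\mu^*$. Theorem 2.1 with $\lambda=\frac14$ completes the proof. ∎

## REFERENCES

[1] D. Arthur and S. Vassilvitskii. How slow is the k-means method? *Symposium on Computational Geometry*, 2006.

[2] S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics* 45, 2017.

[3] Y. Chen, D. Song, X. Xi and Y. Zhang. Local minima structures in Gaussian mixture models. *IEEE Transactions on Information Theory* 70, 2024.

[4] C. Daskalakis, C. Tzamos and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.

[5] A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B* 39, 1977.

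[6] R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu. Singularity, misspecification and the convergence rate of EM. *Annals of Statistics* 48, 2020.

[7] E. Goles and J. Olivos. The convergence of symmetric threshold automata. *Information and Control* 51, 1981.

[8] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *NeurIPS*, 2016.

[9] J. Kwon and C. Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. *COLT*, 2020.

[10] P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Computation* 8, 1996.

[11] T. Roughgarden and J. R. Wang. The complexity of the k-means method. *European Symposium on Algorithms*, 2016.

[12] N. Segol and B. Nadler. Improved convergence guarantees for learning Gaussian mixture models by EM and gradient EM. *Electronic Journal of Statistics* 15, 4510–4544, 2021.

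[13] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

[14] C. Tosh and S. Dasgupta. Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *Journal of Machine Learning Research* 18, 2018.

[15] A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry* 45, 2011.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] J. Xu, D. Hsu and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*, 2016.

[18] B. Yan, M. Yin and P. Sarkar. Convergence of gradient EM on multi-component mixture of Gaussians. *NeurIPS*, 2017.

[19] Y. Zhang, M. Zhou, W. Xu, M. Fazel and S. S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551, 2026.

[20] R. Zhao, Y. Li and Y. Sun. Statistical convergence of the EM algorithm on Gaussian mixture models. *Electronic Journal of Statistics* 14, 2020.
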